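\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par{\it Proof:}}{ $\Box$\par\medskip}
\newcommand{\I}{\mathrm{i}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\nrm}[1]{\big\|[#1]\big\|}
\newcommand{\nro}[1]{\big\|[#1]^{\circ}\big\|}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Reliability of the AWGN Channel\\ beyond the Linear Programming Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a new upper bound on the optimal error exponent of the discrete-time AWGN channel without feedback, with a power constraint on each codeword. The best earlier bound is expressed through the Kabatiansky--Levenshtein rate of spherical codes. We show that, at every signal-to-noise ratio, this rate can be replaced by one strictly smaller than the exact exponent of Delsarte's linear program. This determines the reliability function on a larger interval below the critical rate and improves the converse at all lower positive rates. The gain down to the Delsarte exponent is explicit. The further gain is proved positive, but is not evaluated.
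\end{abstract}

\section{Introduction}

Our subject is the reliability function $E(R)$ of the additive white Gaussian noise (AWGN) channel at low rates. For a signal-to-noise ratio $A>0$, put
\begin{equation}\label{psi}
\psi(t)\triangleq\tfrac A4(1-t)-\tfrac12\ln(1-t^2),\qquad
t_A\triangleq\frac{A}{2+\sqrt{4+A^2}},\qquad
R_{cr}\triangleq-\tfrac12\ln(1-t_A).
\end{equation}
Shannon's sphere-packing bound $E(R)\le E_{sp}(R)$ \cite{Sh}, which Tridenski and Somekh-Baruch derive by the method of types \cite[Thm.~1]{TS}, is exact from the critical rate $R_{cr}$ to capacity. Below $R_{cr}$ it exceeds the random-coding exponent $\psi(t_A)-R$ \cite[Thm.~7.4.4]{Ga}. The latter has a simple explanation. A word of a random code has about $e^{nR}(1-t^2)^{n/2}$ neighbors at normalized inner product $t$, each of them causes an error with probability about $e^{-nA(1-t)/4}$, and $t_A$ minimizes $\psi$.

A converse results if every code is shown to have comparably many neighbors. This approach is due to Ashikhmin, Barg and Litsyn \cite{ABL}, and was continued by Barg and McGregor \cite{BM}, Ben-Haim and Litsyn \cite{BL}, and Burnashev \cite{Bu}. Its strongest outcome known to us \cite[Thms.~1,~2]{Bu} can be written as
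\begin{equation}\label{old}
E(R)\le\psi(t)-R\qquad\text{for }\;0<t\le t_A,\quad R_{KL}(t)\le R\le R_{cr}.
\end{equation}
Here $R_{KL}(t)$ is the Kabatiansky--Levenshtein bound \cite{KL}, including the improvement by spherical caps, on the rate of codes with inner products at most $t$. In particular $E(R)$ is known for $R\ge R_{KL}(t_A)$.

The bound $R_{KL}$ was recently improved for all $t$ in \cite[Ch.~2]{OAI}. Salmon \cite{Sa} then found the exact exponent $R_D(t)<R_{KL}(t)$ of Delsarte's linear program. For Euclidean sphere packings, Zubrilina \cite{Zu} went beyond the corresponding linear programming exponent. These results concern minimum distance, which by itself gives only $E(R)\le\frac A4(1-t)$.

This paper has two results. The first is that (\ref{old}) remains true with $R_{KL}(t)$ replaced by a rate strictly below $R_D(t)$. The second, which implies the first, is a lower bound on the Gaussian energy of an arbitrary spherical code. For linear programming bounds on such energies in Euclidean space, see \cite{CC}.

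The plan of the proof comes from \cite{Zu}: write an optimal test function as a contour integral, prove that its phases cancel over the code along part of the contour, and perturb the integrand there. Averaging a test function to count pairs, and passing to signed sums of points, are also ideas found in \cite{Zu}. The elliptic parametrization of $R_D$ is from \cite{Sa}. The cancellation argument of \cite{Zu} needs a minimum distance and very small angles, and neither is available here. We replace it by a comparison of two estimates for the characteristic function of the code. A peak of this function cannot be narrower than a Gaussian, whereas the curvature of the contour forces it to be narrower.

Sections~\ref{Sys} and~\ref{Def} contain the model and the definitions, and Section~\ref{Main} the two theorems. Section~\ref{Conv} relates error probability to energy. Section~\ref{Test} constructs the test functions, Section~\ref{Crit} applies them to codes of low energy, and Section~\ref{Canc} proves the cancellation.

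\section*{Notation}

Logarithms are natural, vectors are in boldface, and $\I^2=-1$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The relation $\asymp$ means that a ratio lies between two such constants. Estimates are meant for large $n$.

For unit vectors $\x_1,\dots,\x_M\in\mathbb R^n$ put $r_{ij}=\langle\x_i,\x_j\rangle$. For a function $F(r)$ on $[-1,1]$, let $[F]$ be the matrix $(F(r_{ij})/M)$, let $[F]^\circ$ be the same matrix with zero diagonal, and let $\|\cdot\|$ be the spectral norm. The law of the inner product of two independent uniform unit vectors is $\mu$. The Gegenbauer polynomial of degree $\ell$ with $P_\ell(1)=1$ is $P_\ell$, and $d_\ell$ is the dimension of the spherical harmonics of that degree. Nonnegative combinations of the $P_\ell$ are called positive definite. The Poisson and Mehler kernels are
\[
{\cal P}_\tau(r)\triangleq\frac{1-\tau^2}{(1-2r\tau+\tau^2)^{n/2}}=\sum_{\ell\ge0}\tau^\ell d_\ell P_\ell(r),\qquad
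{\cal M}_\rho(r)\triangleq\frac{e^{n\rho(r-\rho)/(1-\rho^2)}}{(1-\rho^2)^{n/2}}.
\]
We use the following standard facts. The matrix $[P_\ell]$ is positive semidefinite, with trace $1$ and rank at most $d_\ell$ \cite{DGS}, so $d_\ell\|[P_\ell]\|\ge1$. If $|F|\le G$, then $\|[F]\|\le\|[G]\|$. If $\chi$ is positive definite, then $\|[\chi]\|\ge\int\chi\,d\mu$ and $\|[\chi F]\|\le\chi(1)\|[F]\|$.

\section{Communication system}\label{Sys}

The channel maps $\x\in\mathbb R^n$ to $\Y=\x+\mathbf Z$, where $\mathbf Z$ is standard Gaussian. Its density is denoted by $w(\mathbf y|\x)$. A code consists of $M=\lfloor e^{nR}\rfloor$ words, not necessarily distinct, with
\begin{equation}\label{power}
|\x_i|^2\le nA,\qquad i=1,\dots,M,
\end{equation}
and a measurable decoder $g:\mathbb R^n\to\{0,1,\dots,M\}$. With $P_e(n,R)$ the infimum of the average error probability over such codes,
\[
E(R)\triangleq\limsup_{n\to\infty}\,-\tfrac1n\ln P_e(n,R).
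\]
This is the setting of \cite{TS}, with the noise variance scaled to $1$.

\section{Definitions}\label{Def}

Fix $t\in(0,1)$ and put $\lambda_t\triangleq t/(1-t^2)$, so that $\lambda_{t_A}=A/4$. Let $\K,\EE$ be the complete elliptic integrals of modulus $k$, and let $k'=\sqrt{1-k^2}$ and $\K'=\K(k')$. The first of the relations
\begin{equation}\label{RD}
t=\frac{\K-\EE}{k\K},\qquad
R_D(t)\triangleq\frac12\ln\frac{\sqrt k\,\K}{\pi}+\frac{\K'}{2\pi}\big(2\EE-k'^2\K\big)
\end{equation}
determines $k\in(0,1)$. By Legendre's relation, $R_D$ is the exponent in \cite[Eq.~1.2]{Sa}. Our proofs use only the formula (\ref{RD}).

Let $\beta=\pi\K'/(2\K)$. We work in the strip ${\cal S}=\{v=x+\I y:0\le y\le\beta\}$, and ${\cal R}$ denotes its part $0\le x\le\pi/2$. With $u=2\K v/\pi$ and Jacobi's functions $\sn,\cn,\dn,Z$ \cite[Ch.~22]{WW}, define
\begin{gather*}
s\triangleq\frac{Z(u)}{k\sn u},\qquad \omega\triangleq\frac{k\K}{\pi}\sn u,\qquad
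\lambda\triangleq\frac{s}{1-s^2}+\I\omega,\qquad N\triangleq(1-2\I\omega s)^2+4\omega^2,\\
\kappa\triangleq\frac{\sqrt N-1}{2},\qquad \tau\triangleq s-\frac\kappa\lambda,\qquad
z\triangleq s+\frac1{2\lambda},\qquad U(v)\triangleq\int_0^v\kappa\,d\ln\tau .
\end{gather*}

\begin{lemma}[Properties of the parametrization]\label{Lprop}
\begin{enumerate}
\item The functions $s,\lambda,\kappa,\tau,U$ are analytic near ${\cal S}$ and real on the imaginary axis, with $0<|\tau|<1$ and $\tau(0)=t$. A shift by $\pi$ changes the signs of $s,\lambda,\tau$ and preserves $\kappa$ and $\re U$. Also
\begin{equation}\label{ident}
2z=\tau+\frac1\tau,\qquad d\big(U+\tfrac12\ln\tau\big)=-\lambda\,dz,\qquad
U=\frac12\ln\frac{\lambda(1-s^2)}{\tau}-\I\int_0^v\omega\,ds.
\end{equation}
\item We have $\im(\ln\tau)'>0$ in ${\cal S}$, while $\im\kappa<0$ and $\re\tau>0$ inside ${\cal R}$. As $y$ runs over $[0,\beta]$, $\kappa(\I y)$ increases from $0$ to some $\kappa_0$, $s(\I y)$ increases from $t$ to $1$, and $\lambda(\I y)>0$ decreases from $\lambda_t$. The three derivatives are nonzero, except that of $\kappa$ at $y=\beta$ and that of $s$ at $y=0$.
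\item For real $v$,
\begin{equation}\label{low}
\re U=\max_{|r|\le1}\ \frac12\ln\frac{1-r^2}{|1-2r\tau+\tau^2|},
\end{equation}
and $r=s$ is the only maximizer. On $(0,\pi)$ we have $\re U>0$ and $s'<0$.
\item For $y=\beta$, $\kappa$ is real, $\tau=\frac{\kappa}{1+\kappa}e^{\I\phi}$ with $\phi$ real, and
\begin{equation}\label{up}
\re U=-\ln(1-|\tau|)-R_D(t).
\end{equation}
For $0\le x\le\pi/2$, $\kappa$ and $\phi$ strictly increase, and $(N-1)\cos\phi\le(N+1)t$.
\end{enumerate}
\end{lemma}
Appendix A contains the proof.

We need two families of phase functions:
\[
h^{(1)}_\theta\triangleq\theta\ln\tau-U,\qquad h^{(2)}_\theta\triangleq-\tfrac12\ln(1-2\theta\tau+\tau^2)-U.
\]
Their derivatives are $(\theta-\kappa)(\ln\tau)'$ and $\frac{(s-\theta)z'}{2(z-s)(z-\theta)}$. Thus $\I y$ is a critical point when $\theta=\theta_0(y)$, where $\theta_0(y)=\kappa(\I y)$ in the first family and $\theta_0(y)=s(\I y)$ in the second. It minimizes $h_\theta$ on $[0,\I\beta]$. Denote the critical values by $H^{(1)}(\theta)$, $\theta\in[0,\kappa_0]$, and $H^{(2)}(\theta)$, $\theta\in[t,1]$. For $0\le r\le t$ put $H^{(2)}(r)=-\frac12\ln(1-r^2)$, and let
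\[
W(r)\triangleq e^{nH^{(2)}(|r|)}.
\]
The slope of $H^{(2)}$ at $s(\I y)$ is $\lambda(\I y)$. Hence $H^{(2)}$ increases, $W\le{\cal M}_t$ on $[t,1]$, and $\int W\,d\mu\le n^C$. By (\ref{up}), $H^{(2)}(1)=R_D(t)$.

A sequence of families of unit vectors, in dimensions $n\to\infty$, is called \emph{critical} if, for some fixed $a\ge\lambda_t$,
\begin{equation}\label{crit}
\tfrac1n\ln M\to R_D(t),\qquad
{\cal E}\triangleq(1-t^2)^{-n/2}\nro{e^{na(r-t)}}\le e^{o(n)}.
\end{equation}

\section{Main results}\label{Main}

The first theorem is deduced from the second one and from Lemma~\ref{Lconv} of Section~\ref{Conv}.

\begin{thm}[Error exponent]\label{T1}
Let $A>0$ and $0<t\le t_A$. There is $\delta=\delta(A,t)>0$ such that
\[
E(R)\le\psi(t)-R\qquad\text{for }\;R_D(t)-\delta\le R\le R_{cr}.
\]
For $t=t_A$ equality holds throughout this interval. For $t<t_A$ the inequality is strict.
\end{thm}

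\begin{pf}
Take a code with average error probability $P_e$ and keep its better half, whose maximal error probability is at most $2P_e$. Let $B$ be the sum (\ref{Bh}) for this half. Append a coordinate to each word to make its squared norm $(n+1)A$. Distances do not decrease. So Theorem~\ref{T2}, in dimension $n+1$ and with $a=A/4$, gives
\[
B\ge e^{-n(\psi(t)-R-\delta'+o(1))}
\]
for all $R$ above some rate smaller than $R_D(t)$. Here $\delta'=0$ if $t=t_A$, and $\delta'>0$ otherwise. By Lemma~\ref{Lconv},
\[
E(R)\le\max\{\psi(t)-R-\delta',\ \psi(t_A)-R_{cr}\}.
\]
Since $\psi(t)>\psi(t_A)$ for $t<t_A$, both upper bounds follow. The random-coding bound gives equality for $t=t_A$.
\end{pf}

The second theorem rests on Lemmas~\ref{Ltest}, \ref{Lapr} and~\ref{Lcanc} of Sections~\ref{Test}--\ref{Canc}.

\begin{thm}[Gaussian energy]\label{T2}
Let $0<t<1$ and $a\ge\lambda_t$. There are $\delta>0$ and $n_0$, depending on $t$ and $a$, such that for $n\ge n_0$ any $M\ge e^{n(R_D(t)-\delta)}$ unit vectors in $\mathbb R^n$ satisfy
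\[
\frac1{M(M-1)}\sum_{i\ne j}e^{na(r_{ij}-t)}\ \ge\ (1-t^2)^{n/2}\cdot
\begin{cases}1/n,&a=\lambda_t,\\ e^{\delta n},&a>\lambda_t.\end{cases}
\]
\end{thm}

\begin{pf}
Otherwise there are counterexamples with $\delta\to0$ and $n\to\infty$. A random subfamily has the same expected left side, so we may assume $\frac1n\ln M\to R_D(t)$. Discard the half of the vectors with the largest row sums. What remains is a critical sequence, with ${\cal E}\le4/n$ if $a=\lambda_t$.

Take ${\cal I}$ and $c_*$ from Lemma~\ref{Lcanc}. Let $f$ be the test function (\ref{f}) with $\Pi=\Pi_2$, where $\epsilon$ is small enough for Lemma~\ref{Ltest} and $\epsilon\max_{\mathbb R}\re\Pi_2<c_*/2$. Let $\chi(r)=e^{nb(r-t)}$, with $b=0$ if $a=\lambda_t$, and otherwise with $b\in(0,a-\lambda_t]$ small and chosen last. This function is positive definite and $\chi(1)\le e^{nb}$, so it leaves the exponentially small terms below exponentially small. Then
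\begin{align}
\int\chi f\,d\mu\ &\overset{a}{\le}\ \nrm{\chi f}+e^{-cn}
\ \overset{b}{\le}\ \nro{\chi f\one_{r\ge t-\eta}}+e^{-cn}\nonumber\\
&\overset{c}{\le}\ C\nro{\chi{\cal M}_t\one_{r\ge t-\eta}}+e^{-cn},\label{chain}
\end{align}
for the following reasons.

($a$) The part of $f$ with degrees $\ell\le\kappa_1n$ is positive definite, and so is its product with $\chi$. The other degrees change either side by at most $\chi(1)\sum_{\ell>\kappa_1n}|f_\ell|d_\ell\|[P_\ell]\|$. This is exponentially small by (\ref{total}) and (\ref{apr2}), because $\Pi_2(\I\beta)<0$.

($b$) The diagonal term $f(1)/M$ is exponentially small by (\ref{total}). For $r<t-\eta$, Lemma~\ref{Ltest} gives $|f-f_{\cal I}\one_{|r|\le t-\eta}|\le e^{-cn}W$, and $\|[W]\|\le e^{o(n)}$ by (\ref{apr1}). The remaining matrix $[f_{\cal I}\one_{|r|\le t-\eta}]$ has norm at most $Ce^{-c_*n/2}$ by Lemma~\ref{Lcanc}.

($c$) Part 2 of Lemma~\ref{Ltest} gives $0<f\le C{\cal M}_t$ on $[t-\eta,1]$.

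If $a=\lambda_t$, the left side of (\ref{chain}) is $f_0\asymp n^{-1/2}$ and the right side is $O(1/n)$, a contradiction.

If $a>\lambda_t$, the right side is at most $C({\cal E}+\|[W]\|)+1\le e^{o(n)}$. On the left, the range $r<t-\eta$ contributes $o(1)$, by the estimates in ($b$) and the last assertion of Lemma~\ref{Lcanc}. On the remaining range the integrand is positive, with exponent
$b(r-t)+H^{(2)}_\epsilon(r)+\frac12\ln(1-r^2)$. This exponent vanishes at $r=t$ and has slope $b>0$ there. Hence the left side is at least $e^{cn}$, again a contradiction.
\end{pf}

{\em Remark:} For $A=8/3$ we have $t_A=1/2$ and $R_{cr}\approx0.3466$. The known range of $E(R)$ started at $0.2779$, and now starts below $R_D(1/2)\approx0.2749$. As $A\to\infty$, $R_{cr}-R_D(t_A)\to\frac12\ln(\pi/e)\approx0.0724$, against $0.0687$ in \cite{Bu}. We have no numerical value for $\delta$, and expect the value implicit in the proof to be very small. At lower positive rates $E(R)$ remains undetermined.

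At $R=R_D(t)$, the bound $\psi(t)-R$ lies below the minimum-distance bound $\frac A4(1-t)$ by $H^{(2)}(1)-H^{(2)}(t)>0$. Differentiating (\ref{RD}) gives $R_D'(t)=k\K\K'/\pi$, which increases with $t$. So the curve $\psi(\min\{R_D^{-1}(R),t_A\})-R$, continued by $E_{sp}$, is convex. Straight-line bounds \cite{SGB} drawn from (\ref{old}) or from this minimum-distance bound therefore do not go below it.

\section{Converse lemma}\label{Conv}

Reductions of the error probability to the union bound appear in \cite{ABL}, \cite{BM} and \cite[Prop.~3]{Bu}. Some proviso is necessary, since the union bound can exceed $1$. We prove the version that we use.

\begin{lemma}[Error probability and energy]\label{Lconv}
If a code with $M\ge2$ satisfies (\ref{power}) and has maximal error probability $p$, then
\begin{equation}\label{Bh}
p\ge e^{-o(n)}\min\big\{B,\ e^{-n(\psi(t_A)-R_{cr})}\big\},\qquad
B\triangleq\frac1M\sum_{i\ne j}e^{-|\x_i-\x_j|^2/8},
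\end{equation}
where $o(n)$ depends only on $A$.
\end{lemma}

\begin{pf}
Put $a_i=\sqrt{w(\mathbf y|\x_i)}$ and $\pi_i=a_i/\sum_ja_j$. Give $(I,J,\Y)$ the density $\one_{i\ne j}a_ia_j/(MB)$. Then $\Y=\x_I+\mathbf S+\mathbf Z$, where $\mathbf S=(\x_J-\x_I)/2$ and $\mathbf Z$ is standard Gaussian, independent of $(I,J)$. Let $\alpha=\E\pi_I$.

Suppose first that $\alpha\ge1/n$. Treating separately the index $i$ with the largest $a_i$, we get
$\sum_{i\ne j}\pi_j\min(a_i,a_j)^2\le\sum_ia_i^2-\max_ia_i^2$.
The right side integrates to at most $Mp$. Hence
\[
p\ge B\,\E\big[\pi_I\min\{1,e^{\langle\x_J-\x_I,\mathbf Z\rangle}\}\big]\ge\frac B{2n}\,e^{-\sqrt{8nA\ln 2n}},
\]
by the Gaussian tail bound.

Now let $\alpha<1/n$. Put $\hat\x=\E[\x_J|I,\Y]$, $m=\E|\x_J-\hat\x|^2/(4n)$ and $\Delta=|\x_I-\hat\x|^2\le4nA$. By symmetry, $\sum_i\pi_i\x_i=\pi_I\x_I+(1-\pi_I)\hat\x$ has the same mean squared distance from $\x_I$ and from $\x_J$. This reads $4nm=\E[(1-2\pi_I)\Delta]$. Therefore
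\[
\E|\mathbf S|^2=nm+\tfrac14\E\Delta\le2nm+2A.
\]
Given $I$, the Fisher information of $\mathbf S+\mathbf Z$ has mean $n(1-m)$. Stam's inequality \cite{DCT} says that a density on $\mathbb R^n$ with Fisher information $F$ has entropy at least $\frac n2\ln(2\pi en/F)$. Together with Jensen's inequality and the Gaussian maximum-entropy bound, it places the mutual information $\iota$ between $\mathbf S$ and $\Y$ given $I$ in the range
\[
-\tfrac n2\ln(1-m)\le\iota\le\tfrac n2\ln\big(1+\tfrac1{4n}\E|\x_J-t_A\x_I|^2\big).
\]
Since $\E|\x_J-t_A\x_I|^2=(1-t_A)^2\E|\x_I|^2+4t_A\E|\mathbf S|^2$, we obtain
\[
\frac m{1-m}-2t_Am\le\frac A4(1-t_A)^2+\frac{2At_A}n.
\]
The left side is convex in $m$. At $m_A=t_A/(1+t_A)$ it equals $\frac A4(1-t_A)^2$ and has slope $1+t_A^2$. So $m\le m_A+A/n$. The conditional divergence of the law of $\Y$ given $I$ from $w(\cdot|\x_I)$ is therefore
\[
D=\tfrac12\E|\mathbf S|^2-\iota\le n\big(m+\tfrac12\ln(1-m)\big)+A\le n\big(\psi(t_A)-R_{cr}\big)+2A.
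\]
The last step uses the tangent at $m_A$, whose slope is in $(0,\frac12)$.

The posterior probabilities of $I$ are $\pi_i(1-\pi_i)/(1-\sum_j\pi_j^2)$. The largest of them belongs to the largest $\pi_i$ and does not exceed it. Its mean square is thus at most $\alpha$, and $\Pr\{g(\Y)=I\}\le n^{-1/2}$. Data processing gives $(1-n^{-1/2})\ln(1/p)\le D+\ln2$.
\end{pf}

\section{Test functions}\label{Test}

We use two perturbations of the phase. The first is
\[
\Pi_1(v)\triangleq\cos v-1+\frac{\cos jv-1}{\cosh j\beta},
\]
with $j$ a large even integer. The second depends on a short interval ${\cal I}$ centered at $\pi/2$. For $L\ge2$, normalize $\sin^{2L}x$ to have mean $1$, and write it as $1+\sum_mb_m\cos2mx$, so that $|b_m|\le2$. Put
\[
G(v)=1+\frac{\I v}\beta+\sum_mb_m\frac{\sinh2m(\beta+\I v)}{\sinh2m\beta},\qquad
\Pi_2\triangleq\Pi_1+\frac{2\cosh\beta}{\beta}\Big(\frac G{p_L}+\I v\Big),
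\]
where $p_L=\partial_yG(0)$. The real part of $G$ equals the normalized $\sin^{2L}x$ for $y=0$ and vanishes for $y=\beta$. The Poisson kernel of the strip is
$\frac1{2\beta}\sin\frac{\pi y}\beta\big/\big(\cosh\frac{\pi x}\beta-\cos\frac{\pi y}\beta\big)$.
It shows that $G(\I y)\le p_Ly$, and that $p_L$ is bounded away from $0$ uniformly in $L$. Also, $G'(\I\beta)$ is bounded uniformly in $L$, and $G''(0)=G''(\I\beta)=0$.

The first two derivatives of $\Pi_1$ at $\I\beta$ grow like $j$ and $j^2$. So we can fix $j$, independently of $L$, such that both perturbations satisfy
\begin{gather}
\Pi(0)=\Pi'(0)=0,\quad\Pi''(0)<0,\quad\partial_y\Pi(\I\beta)>0,\quad
\Big(\Pi''-\Pi'\frac{(\ln\tau)''}{(\ln\tau)'}\Big)(\I\beta)<0,\label{Pi1}\\
\re\Pi(\pi-\bar v)=\re\Pi(v)-2\cos x\cosh y,\qquad \re\Pi(\pi+\I y)\le-1.\label{Pi2}
\end{gather}
On a period of the upper boundary, $\re\Pi$ has a unique maximum, at $\I\beta$, and it is nondegenerate. Moreover $\Pi_1(\I\beta)<\cosh\beta$ and $\Pi_2(\I\beta)<0$. On $[-\pi,\pi]\setminus\{0\}$ we have $\Pi_1<0$. Fix $L$ so large that also $\re\Pi_2<0$ there, outside $\pm{\cal I}$.

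For $\epsilon>0$ define
\begin{equation}\label{f}
f(r)\triangleq\int_{-\pi}^{\pi}{\cal P}_{\tau(v)}(r)\,e^{-nU(v)+n\epsilon\Pi(v)+\I\vartheta v}\,dv=\sum_\ell f_\ell d_\ell P_\ell(r).
\end{equation}
Here $\vartheta\in[0,1)$ is chosen to make the integrand $2\pi$-periodic. The function $f$ is real, and $f_\ell$ is the same integral with $\tau^\ell$ in place of ${\cal P}_\tau$. Let $f_{\cal I}$ be the part of the integral over $\pm{\cal I}$ if $\Pi=\Pi_2$, and let $f_{\cal I}=0$ if $\Pi=\Pi_1$.

\begin{lemma}[Contours]\label{Lcont}
In either family there are curves $\Gamma_y=\{x+\I\Upsilon(x,y)\}\subset{\cal S}$, $y\in[0,\beta]$, on which
\[
\re h_{\theta_0(y)}<H(\theta_0(y))\qquad\text{for }0<|x|<\pi,
\]
and also for $x=\pi$ in the second family. The function $\Upsilon$ is continuous, is even and $\pi$-periodic in $x$, and satisfies $|\Upsilon-y|\le Cx^2$. The curve $\Gamma_\beta$ is the upper boundary. Moreover, $\re h_\theta(\pi-\bar v)\le\re h_\theta(v)$ for $v\in{\cal R}$ and $\theta\ge0$.
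\end{lemma}
Appendix B contains the proof.

\begin{lemma}[Test functions]\label{Ltest}
For every sufficiently small $\epsilon$ there are $\eta\in(0,\epsilon)$ and $\kappa_1>\kappa_0$ with the following properties.
\begin{enumerate}
\item $f_\ell\asymp n^{-1/2}e^{nH^{(1)}_\epsilon(\ell/n)}$ for $\ell\le\kappa_1n$, where $H^{(1)}_\epsilon(0)=0$.
\item $f(r)\asymp n^{-1/2}e^{nH^{(2)}_\epsilon(r)}$ on $[t-\eta,1]$, where $H^{(2)}_\epsilon$ is concave and tangent to $\frac1n\ln{\cal M}_t$ at $t$.
\item If $\Pi=\Pi_1$, then $H_\epsilon\ge H-\epsilon/6$ in both families, wherever both sides are defined.
\item $|f|\le e^{-\epsilon n/3}W$ on $[-1,\eta-t]$, and $|f-f_{\cal I}|\le e^{-cn}W$ for $|r|\le t-\eta$.
\item The coefficients satisfy
\begin{align}
\sum_\ell(1+\ell^2)|f_\ell|d_\ell&\le n^Ce^{n(R_D(t)+\epsilon\Pi(\I\beta))},\label{total}\\
\sum_{\ell>\kappa_1n}\ell^2|f_\ell|d_\ell&\le e^{-cn}\max_{\ell\le\kappa_1n}f_\ell d_\ell.\label{tail}
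\end{align}
\end{enumerate}
\end{lemma}

\begin{pf}
{\em Parts 1--3.} In both families $\partial_y\partial_\theta h_\theta(\I y)<0$. So there is a smooth $\theta_\epsilon(y)=\theta_0(y)+O(\epsilon)$ for which $\I y$ is a critical point of
\[
h_{\theta_\epsilon(y)}+\epsilon\Pi=h_{\theta_0(y)}+\epsilon\widetilde\Pi .
\]
This identity defines $\widetilde\Pi$, which is smooth up to $\epsilon=0$ and has $\widetilde\Pi'(\I y)=0$. We claim that $\I y$ is the unique maximum of the real part on a period of $\Gamma_y$, and is nondegenerate.

By Lemma~\ref{Lprop}, $h''_{\theta_0(y)}(\I y)<0$, except at $y=\beta$ in the first family and at $y=0$ in the second. Near the exceptional value, (\ref{Pi1}) gives $\widetilde\Pi''(\I y)\le-c$, while the unperturbed term is maximal at $\I y$ by Lemma~\ref{Lcont}. Away from it the unperturbed second derivative dominates. In both cases the real part drops by at least $c\epsilon x^2$ for $|x|\le x_0$, with $x_0$ independent of $\epsilon$ and $y$. For $x_0\le|x|\le\pi/2$, Lemma~\ref{Lcont} and compactness give a fixed gap, which survives for small $\epsilon$. For $|x|\ge\pi/2$ use the reflection inequality and (\ref{Pi2}). The claim follows.

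Nondegeneracy gives $\theta_\epsilon'>0$. By (\ref{Pi1}), $\theta_\epsilon(0)=\theta_0(0)$ and $\theta_\epsilon(\beta)>\theta_0(\beta)$. Let $\kappa_1$ be $\theta_\epsilon(\beta)$ in the first family, and let $H_\epsilon$ denote the perturbed critical values. The factors $e^{\I\vartheta v}$ and $1-\tau^2$ are positive at $\I y$. Laplace's method therefore gives the stated asymptotics, uniformly on $[0,\kappa_1]$ and $[t,1]$. A unique nondegenerate saddle persists under small changes of $\theta$, so the second range extends to some $[t-\eta,1]$.

As a function of $y$, the slope of $H^{(2)}_\epsilon$ at $\theta_\epsilon(y)$ is $C^1$-close to $\lambda(\I y)$, and it equals $\lambda_t$ at $y=0$. This gives concavity and tangency. Since $\Pi_1(\I y)\ge0$ and $H(\theta)=\min_yh_\theta(\I y)$, for $\Pi_1$ we have $H_\epsilon\ge H$ on $[0,\kappa_0]$ and on $[t,1]$. Decreasing $\eta$ gives part 3.

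{\em Part 4.} For $r\le-t$ integrate over $\Gamma_y+\pi$, where $s(\I y)=-r$. For $-t\le r\le\eta-t$ integrate over the real line and use (\ref{low}). Without $\epsilon\Pi$, the exponent of the integrand is at most $H^{(2)}(|r|)$. Outside a fixed neighborhood of $x=\pi$ it is smaller by a constant independent of $\epsilon$. Inside that neighborhood $\re\Pi\le-\frac12$. This proves the first bound. For $|r|\le t-\eta$ use the real line. There (\ref{low}) gives a strict gain near $v=0$, and $\re\Pi<0$ gives one on the rest of the range defining $f-f_{\cal I}$.

{\em Part 5.} Integrate over the upper boundary. Then (\ref{total}) follows from (\ref{up}) and $\sum_\ell d_\ell\rho^\ell=(1+\rho)(1-\rho)^{1-n}$. The exponent of $d_{\theta n}$ is $\mathsf d(\theta)=(1+\theta)\ln(1+\theta)-\theta\ln\theta$. So the left side of (\ref{tail}) has exponent at most
\[
\max_x\ \max_{\theta\ge\kappa_1}\big\{\mathsf d(\theta)+\re(h^{(1)}_\theta+\epsilon\Pi)(x+\I\beta)\big\}.
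\]
Where $\kappa\le\kappa_1$, the inner maximum is at $\kappa_1$, and by the claim it is at most $(\mathsf d+H^{(1)}_\epsilon)(\kappa_1)$. Where $\kappa\ge\kappa_1$, it equals $R_D(t)+\epsilon\re\Pi$. For small $\epsilon$ this is largest at the points of that set nearest to $\I\beta$, where $\kappa=\kappa_1$. So the same bound holds. Finally, the slope of $\mathsf d+H^{(1)}_\epsilon$ at $\kappa_1$ is $\ln\frac{\kappa_0(1+\kappa_1)}{(1+\kappa_0)\kappa_1}<0$, which gives (\ref{tail}).
\end{pf}

\section{Critical sequences}\label{Crit}

The definition (\ref{crit}) constrains a single kernel. We now derive bounds at all inner products and all degrees.

\begin{lemma}[A priori bounds]\label{Lapr}
Along a critical sequence,
\begin{gather}
\|[W]\|\le e^{o(n)},\qquad d_\ell\|[P_\ell]\|\le e^{-nH^{(1)}(\ell/n)+o(n)}\quad(\ell\le\kappa_0n),\label{apr1}\\
\|[P_\ell]\|\le\ell^2e^{-nR_D(t)+o(n)}\quad(\ell>\kappa_0n).\label{apr2}
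\end{gather}
\end{lemma}

\begin{pf}
The recurrence $rP_\ell=\frac{\ell+n-2}{2\ell+n-2}P_{\ell+1}+\frac{\ell}{2\ell+n-2}P_{\ell-1}$ describes a walk on the degrees which steps up with probability at least $\frac12$. Started at $\ell'<\ell$, it visits $\ell$ within $2\ell^2$ steps with probability at least $\frac12$. So $\sum_{m\le2\ell^2}r^mP_{\ell'}-\frac12P_\ell$ is positive definite, and
\begin{equation}\label{mono}
\|[P_\ell]\|\le6\ell^2\|[P_{\ell'}]\|.
\end{equation}

Take $f$ with $\Pi=\Pi_1$, and let $\Xi=\|\sum_{\ell\le\kappa_1n}f_\ell d_\ell[P_\ell]\|$. All terms are positive semidefinite, so each has norm at most $\Xi$. In particular $\Xi\ge f_0\asymp n^{-1/2}$. By (\ref{tail}) and (\ref{mono}), the norms of the omitted terms add up to at most $e^{-cn}\Xi$. Hence $\|[f]\|\ge\Xi/2$. Also, multiplying the $f_\ell$ by any numbers in $[0,2]$ produces a matrix of norm at most $3\Xi$.

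We apply this to $f_e(r)=f(r)+f(-r)$ and to
\[
F=F_0+\sum_{\ell=2,4,\dots}\frac{2f_\ell d_\ell P_\ell}{\ell(\ell+n-2)},
\]
where $F_0$ is chosen so that $F(0)=0$. With $\varrho=(1-r^2)^{(n-3)/2}$, the Gegenbauer equation gives
\[
(1-r^2)\varrho F'(r)=\int_0^r(2f_0-f_e)\varrho=\int_r^1(f_e-2f_0)\varrho .
\]
On $[0,t-\eta]$ we have $|f_e|\varrho\le e^{-cn}$, so this quantity lies between $cr/n$ and $1$. On $[t-\eta,1]$, parts 2--4 of Lemma~\ref{Ltest} give $|f(-r)|\le e^{-cn}f(r)$ and $f_e\ge f/2\ge2f_0$, so it decreases to $0$. Thus $F\ge0$, and $W\le n^C(1+F)$ for $|r|\le t-\eta$. Also
$F_0=2\int_0^1F'(r)\,\mu([r,1])\,dr\le C\sqrt n$. Consequently
\begin{equation}\label{two}
\nrm{W\one_{|r|\le t-\eta}}\le n^C\Xi,\qquad
\nrm{f(|r|)\one_{|r|>t-\eta}}\le2\|[f_e]\|+e^{-cn}\Xi\le7\Xi.
\end{equation}

By (\ref{two}), the range $r<t-\eta$ contributes at most $e^{-cn}\Xi$ to $\|[f]\|$. On the remaining range $f\le C{\cal M}_t$. Therefore
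\[
\Xi/2\le\|[f]\|\le f(1)/M+Ce^{a\eta n}{\cal E}+e^{-cn}\Xi .
\]
With (\ref{total}) and (\ref{crit}) this gives $\Xi\le e^{(a+\cosh\beta)\epsilon n+o(n)}$. Now let $\epsilon\to0$. Then (\ref{two}) and parts 1--3 of Lemma~\ref{Ltest} yield (\ref{apr1}). By (\ref{up}), $\mathsf d(\kappa_0)+H^{(1)}(\kappa_0)=R_D(t)$, so (\ref{mono}) yields (\ref{apr2}).
\end{pf}

\section{Cancellation of phases}\label{Canc}

The goal of this section is Lemma~\ref{Lcanc}. Fix a critical sequence, and put $L(\zeta)=[e^{n\zeta r}]$ and $\omega_0=\omega(\pi/2)$. Near $v=\pi/2$ the function $s$ is a local coordinate, and $\omega''(\pi/2)<0$. Hence
\begin{equation}\label{curv}
\omega=\omega_0-\gamma s^2+O(s^4),\qquad\gamma>0.
\end{equation}
We pass between $L$ and ${\cal P}_\tau=(1-\tau^2)(2\tau)^{-n/2}(z-r)^{-n/2}$ by means of
\begin{equation}\label{gam}
(z-r)^{-n/2}=\frac{\I^{n/2}}{\Gamma(n/2)}\int_0^\infty e^{-\I\Lambda z}e^{\I\Lambda r}\Lambda^{n/2-1}\,d\Lambda,\qquad\im z<0.
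\end{equation}

\begin{lemma}[Decay below $\omega_0$]\label{Ldec}
Locally uniformly in sufficiently small $d>0$,
\[
\|L(\I(\omega_0-d))\|\le\exp\big\{-n\big(d^2/2+\gamma d^3/4-o(1)\big)\big\}.
\]
\end{lemma}

\begin{pf}
Let ${\cal D}\subset{\cal S}$ be a half-disk centered at $\pi/2$. The inequality of Lemma~\ref{Lcont} has a uniform gap for $\pi/4\le x\le3\pi/4$. So if ${\cal D}$ is small, every $\Gamma_y$ can be lifted over ${\cal D}$ while keeping $\re h\le H$. Put $T(v)=[{\cal P}_{\tau(v)}\one_{|r|\le t}]$. We first show that
\begin{equation}\label{inner}
\|T(v_1)\|\le e^{n\re U(v_1)+o(n)},
\end{equation}
locally uniformly in the interior of ${\cal D}$.

Apply Cauchy's formula, with the kernel $\frac12\cot\frac{v-v_1}2$, to $Te^{-nU+\I\vartheta v}$, where $\vartheta\in[0,1)$ makes this function periodic. By (\ref{low}), the lower boundary contributes at most $C\|[W]\|$. On the upper boundary write
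\[
T=\sum_\ell\tau^\ell d_\ell[P_\ell]-[{\cal P}_\tau\one_{|r|>t}].
\]
The degrees $\ell>\kappa_0n$ contribute at most $e^{o(n)}$, by (\ref{up}) and (\ref{apr2}). For each remaining degree, and for each entry of the last matrix, move the integral to the corresponding lifted contour, shifted by $\pi$ if $r<-t$. No pole is crossed. The integrals are at most $Ce^{nH^{(1)}(\ell/n)}$ and $CW(r)$ respectively. So (\ref{apr1}) gives (\ref{inner}).

Equivalently, $\|[(z-r)^{-n/2}\one_{|r|\le t}]\|\le e^{nV+o(n)}$ inside $z({\cal D})$, where by (\ref{ident})
\[
V\triangleq\re U+\tfrac12\ln|2\tau|=\tfrac12\ln|2\lambda(1-s^2)|+\im\int_{\pi/2}^v\omega\,ds .
\]
Take the point of ${\cal D}$ at which $s=-\I\sigma$, with $\sigma>0$ small. There $\lambda=\I\omega'$ and $z=-\I\Delta$, with
\[
\omega'=\omega-\frac{\sigma}{1+\sigma^2},\qquad\Delta=\sigma+\frac1{2\omega'},\qquad
d\triangleq\omega_0-\omega'=\sigma-\gamma\sigma^2+O(\sigma^3).
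\]
Fourier inversion of (\ref{gam}) on the line $z=\xi-\I\Delta$ gives
\begin{equation}\label{inv}
\nrm{e^{\I n\omega'r}\one_{|r|\le t}}\le n^Ce^{n(\omega'\sigma-\frac12\ln2\omega')}
\int_{\mathbb R}\nrm{(z-r)^{-n/2}\one_{|r|\le t}}\,d\xi .
\end{equation}

The image of the real axis under $z$ has a horizontal tangent at $z(\pi/2)$, and $-\I\Delta$ lies at depth of order $\sigma$ below this point. So the segment $|\xi|\le\sigma^{2/3}$ is inside $z({\cal D})$. On it $V$ is even in $\xi$. It is also concave, because $\partial_\xi^2V=-\re(d\lambda/dz)$ and $dz/d\lambda=1+1/(2\omega_0^2)$ at $\pi/2$. By (\ref{curv}), this segment contributes to (\ref{inv}) an exponent at most
\[
\omega'\sigma+\tfrac12\ln(1+\sigma^2)-\int_0^\sigma\omega\,d\sigma
=-\frac{\sigma^2}2+\frac{2\gamma\sigma^3}3+O(\sigma^4)=-\frac{d^2}2-\frac{\gamma d^3}3+O(d^4).
\]
Off the segment we use (\ref{apr1}) and $(1-r^2)/|z-r|\le\Delta^{-1}(1+c\xi^2)^{-1/2}$. The resulting exponent is $O(\sigma^2)-c\sigma^{4/3}$, which is smaller. Finally, the entries with $|r|>t$ contribute at most $(1-t^2)^{n/2}e^{o(n)}$ to $\|L\|$, by (\ref{apr1}).
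\end{pf}

The next proof uses sums of many codewords. It is here that we go beyond the information available to the linear program.

\begin{lemma}[Cancellation]\label{Lcanc}
There are $c_*>0$ and an interval ${\cal I}$ centered at $\pi/2$ such that, for $v\in\pm{\cal I}$ and $t/2\le t'\le t$,
\[
\nrm{{\cal P}_{\tau(v)}\one_{|r|\le t'}}\le e^{n(\re U(v)-c_*)}.
\]
The same bound holds for $\big|\int_{|r|\le t'}e^{nbr}{\cal P}_{\tau(v)}\,d\mu\big|$ when $0\le b\le c_*$.
\end{lemma}

\begin{pf}
{\em Small arguments.} By Mehler's formula, $[{\cal M}_\rho]$ is a power series in $\rho$ with positive semidefinite coefficients. Hence $\|[{\cal M}_\rho]\|\le\|[{\cal M}_{|\rho|}]\|$. For small $|\rho|$ we have ${\cal M}_{|\rho|}\le W$. Substituting $\zeta=\rho/(1-\rho^2)$ and using (\ref{apr1}), we obtain on a fixed disk $|\zeta|\le\rho_0$
\begin{equation}\label{small}
\|L(\zeta)\|\le e^{n\re\Phi(\zeta)+o(n)},\qquad
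\Phi(\zeta)\triangleq\tfrac12\ln(1-\rho^2)+\frac{\rho^2}{1-\rho^2}=\frac{\zeta^2}2+O(\zeta^4).
\end{equation}
Fix a small $d_0>0$, let $\Sigma$ be the slit $-\I[d_0,2d_0]$, and let $\nu$ be any real number with $|\nu-\omega_0|\le d_0^3$. The cubic term in Lemma~\ref{Ldec} gives $c_1>0$ such that
\begin{equation}\label{slit}
\|L(\I\nu+\zeta)\|\le e^{n(\re\Phi(\zeta)-c_1)},\qquad\zeta\in\Sigma.
\end{equation}

{\em Signed sums.} Let $\varphi(\mathbf a)=\frac1M\sum_ie^{n\,\mathbf a\cdot\x_i}$ for $\mathbf a\in\mathbb C^n$. Let $\X_1,\dots,\X_{2m}$ be independent and uniform on the family, and put $\mathbf S=\sum_{j\le m}(\X_j-\X_{m+j})$. The sum of the fourth powers of the singular values of $L(\I\nu)$ is $\E|\varphi(\I\nu(\X_1-\X_2))|^2$. By Jensen's inequality and expansion of the power,
\begin{equation}\label{hold}
\|L(\I\nu)\|^{4m}\le\E|\varphi(\I\nu(\X_1-\X_2))|^{2m}=\E|\varphi(\I\nu\mathbf S)|^2 .
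\end{equation}

For $j\le m$ put $G_j(\zeta)=\varphi(\I\nu\mathbf S+\zeta\X_j)e^{-n\Phi(\zeta)}$. Consider harmonic measure at $0$ in the disk with $\Sigma$ removed, and let $p>0$ be the mass of $\Sigma$. Write $\langle\cdot\rangle_\Sigma$ and $\langle\cdot\rangle_\partial$ for the normalized averages over the slit and over the circle. Since $\ln|G_j|$ is subharmonic,
\begin{equation}\label{harm}
|\varphi(\I\nu\mathbf S)|^2\le\langle|G_j|^2\rangle_\Sigma^{\,p}\ \langle|G_j|^2\rangle_\partial^{\,1-p}.
\end{equation}
Given $\mathbf S-\X_j$, the value $\varphi(\I\nu\mathbf S+\zeta\X_j)$ is a uniformly chosen coordinate of $L(\I\nu+\zeta)$ applied to a vector with unimodular entries. By (\ref{slit}) and Markov's inequality, with probability at least $1-me^{-c_1n}$ we have $\langle|G_j|^2\rangle_\Sigma\le e^{-c_1n}$ for all $j\le m$.

Put $\alpha=pc_1/8$. We show that, with high probability, $\langle|G_j|^2\rangle_\partial\le e^{4\alpha n}$ for at least one $j$. Let $\mathbf W$ be circular complex Gaussian with covariance $\alpha/n$ times the identity. The reproducing kernel of the Bargmann--Fock space gives
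\[
|\varphi(\mathbf a)|^2\le e^{n|\mathbf a-\mathbf a'|^2/\alpha}\,\E|\varphi(\mathbf a'+\mathbf W)|^2 .
\]
Take an $\alpha$-net of the ball of radius $2m\nu$ in $\mathbb R^n$ with at most $(Cm)^n$ points, where $C$ does not depend on $m$. For a net point $\mathbf b$ define
\[
Q_{\mathbf b}(\x)=\E_{\mathbf W}\big\langle|\varphi(\I\mathbf b+\mathbf W+\zeta\x)e^{-n\Phi(\zeta)}|^2\big\rangle_\partial .
\]
Since $\E|e^{n\mathbf W\cdot\x_i}|^2=e^{\alpha n}$, (\ref{small}) gives $\E\,Q_{\mathbf b}(\X_1)\le e^{\alpha n+o(n)}$. If $\langle|G_j|^2\rangle_\partial>e^{4\alpha n}$ for all $j\le m$, then the net point nearest to $\nu\mathbf S$ has $Q_{\mathbf b}(\X_j)>e^{3\alpha n}$ for all $j\le m$. By independence and a union bound over the net, this has probability at most $(Cm)^ne^{-m\alpha n}$. Fix $m$ so large that this is below $e^{-n}$.

Outside the two exceptional events, (\ref{harm}) gives $|\varphi(\I\nu\mathbf S)|^2\le e^{-4\alpha n}$. This quantity never exceeds $1$, so (\ref{hold}) gives $\|L(\I\nu)\|\le e^{-cn}$, uniformly in $\nu$.

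{\em Return to the Poisson kernel.} By (\ref{apr1}), a bound of the same form holds after restriction to $|r|\le t'$. At every real frequency the restricted matrix has norm at most $1$. The modulus of the weight in (\ref{gam}) is $|\im z|^{-n/2}$ times a gamma density, under which $\Lambda/n$ concentrates exponentially at $1/(2|\im z|)$. So for $z$ in a fixed neighborhood of $z(\pi/2)=-\I/(2\omega_0)$,
\[
\nrm{(z-r)^{-n/2}\one_{|r|\le t'}}\le|\im z|^{-n/2}e^{-cn}.
\]
Since $V+\frac12\ln|\im z|$ vanishes at $v=\pi/2$, the first assertion holds on a short interval ${\cal I}$. It holds on $-{\cal I}$ by conjugation.

The same argument proves the last assertion. Indeed, $\int e^{n(b+\I\nu)r}d\mu$ is exponentially small, uniformly for small $b$ and for $\nu$ near $\omega_0$. To see this, move the path of integration to $r+\I\varepsilon(1-r^2)$ with a small fixed $\varepsilon>0$.
\end{pf}

\section*{Appendix A}
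\subsection*{Proof of Lemma~\ref{Lprop}:}

{\em Analyticity and signs.} The zeros and poles of $\sn$ in the strip cancel against those of $Z$, so $s$ is analytic. The symmetries of $s$ and $\omega$ follow from those of $\sn$ and $Z$, and pass to the other functions. In formulas on the upper boundary we write the elliptic argument as $u+\I\K'$, with $u$ real. Put $\Lambda=\cn\dn/\sn$. From
\[
\sn(u+\I\K')=\frac1{k\sn u},\qquad Z(u+\I\K')=Z(u)+\Lambda(u)-\frac{\I\pi}{2\K}
\]
we get there, with $\mathsf c=Z\sn+\cn\dn$ evaluated at $u$,
\begin{equation}\label{top}
\omega=\frac{\K}{\pi\sn u},\qquad s=\mathsf c-\frac{\I}{2\omega},\qquad N=4\omega^2(1-\mathsf c^2).
\end{equation}
As $\mathsf c$ is even and $\mathsf c(0)=1$, $N$ is analytic at $\I\beta$ and $1-s$ has a simple zero there.

On the boundary of $[0,\pi]\times[0,\beta]$, $\im s$ is negative on the open upper side and zero elsewhere. On the boundary of ${\cal R}$, $\im N=-4s\omega<0$ on the open lower side and $\im N=0$ elsewhere. So both are negative inside. Hopf's lemma and the Cauchy--Riemann equations give the asserted monotonicity of $s$ and $\kappa$. They also show that $N$ keeps increasing down the right side of ${\cal R}$. Hence $N$ avoids $(-\infty,0]$, and the only zero of $N-1$ in ${\cal R}$ is a simple one at $0$.

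The analytic function $q=\omega(1-s^2)$ has the same single zero in ${\cal R}$. So $\lambda=(1-N)/(4\I q)$ is analytic and nonzero. From $N=(1+2s\lambda)^2-4\lambda^2$ we obtain $\tau^{\pm1}=z\mp\sqrt N/(2\lambda)$. Therefore $\tau\ne0$, $\lambda=\sqrt N\tau/(1-\tau^2)$, and
\begin{equation}\label{dlog}
\sqrt N\,d\ln\tau=-2\lambda\,dz=d\ln\lambda-2\lambda\,ds=\frac{ds+\I\,dq}{s+\I q}-2\I\omega\,ds.
\end{equation}
This gives (\ref{ident}).

{\em The function $\tau$.} By (\ref{top}), $\tau=\frac\kappa{1+\kappa}e^{\I\phi}$ on the upper boundary, with $\cos\phi=\mathsf c$ and $\sin\phi=\frac{\pi}{2\K}\sqrt N\sn u$. So $d\phi/du>0$ on $[0,\K)$, and also at $u=\K$, where $d\mathsf c/du=-\EE/\K$. On the real interval $(0,\pi)$, $z$ is not real, so $|\tau|\ne1$. As $\tau(0)=t$, the maximum principle gives $|\tau|<1$ in ${\cal S}$.

On $[0,\pi/2]$ write $\sqrt N=\nu_1-\I\nu_2$. Then $\nu_1^2\ge\re N\ge1$ and $\nu_1\nu_2=2s\omega$. By (\ref{dlog}),
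\[
|N|\im(\ln\tau)'=\frac{s\nu_1+q\nu_2}{s^2+q^2}\,q'+\Big(2\omega\nu_1+\frac{q\nu_1-s\nu_2}{s^2+q^2}\Big)(-s').
\]
Here $q'\ge0$, $s'\le0$, and $s\nu_2\le2\omega\nu_1s^2$. So both terms are nonnegative. The first is positive at $0$, and the second is positive elsewhere. By symmetry and the minimum principle, $\im(\ln\tau)'>0$ in ${\cal S}$. In particular $\arg\tau$ increases from $0$ to $\pi/2$ across ${\cal R}$.

Next, $\im\lambda$ is positive on the open horizontal sides of $[0,\pi]\times[0,\beta]$ and zero on the vertical ones. Hopf's lemma gives $\partial_y\lambda(\I y)<0$ for $0<y<\beta$. At the endpoints this follows from $\omega'(0)>0$ and from $N'(\I\beta)=0$.

{\em The lower boundary.} Since $1-2s\tau+\tau^2=\tau/\lambda$, (\ref{ident}) shows that the expression in (\ref{low}) equals $\re U$ at $r=s$. Its derivative there is $\re\lambda-s/(1-s^2)=0$. So the strictly concave function $1-r^2-e^{2\re U}|1-2r\tau+\tau^2|$ has its maximum, equal to $0$, only at $s$. This proves (\ref{low}). The choice $r=\re\tau$ gives $\re U>0$ whenever $\tau$ is not real.

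{\em The constant in (\ref{up}).} On the upper boundary $d\re U=d\ln(1+\kappa)$, so (\ref{up}) holds with some constant. At $\I\beta$ we have $\lambda/\tau=(1-\tau)^{-2}$. By (\ref{ident}), the constant is the limit, as $v\to\I\beta$, of
\[
-\tfrac12\ln(1-s^2)+\I\int_0^v\omega\,ds=-\tfrac12\ln(1-s^2)+\frac{\I\K}\pi\Big(Z-\int Z\Lambda\,du\Big).
\]
Integrate from $\I\varepsilon$ to $\I(\K'-\varepsilon)$. The map $u\mapsto\I\K'-u$ preserves this segment. It turns $Z+\Lambda$ into $-Z-\I\pi/(2\K)$, and $\sn^{-2}$ into $k^2\sn^2$. Also $Z$ is the logarithmic derivative of Jacobi's $\Theta$. Up to $o(1)$, these facts give
\begin{gather*}
2\int Z\Lambda=\frac{\I\pi}\K\int Z-\frac{\I\pi^2\K'}{4\K^2}-\int\Lambda^2,\qquad
\int Z=\ln(\varepsilon\sqrt k)+\frac{\pi\K'}{4\K},\\
\int\Lambda^2=\I\K'\big(k'^2-2\EE/\K\big)-2Z(\I\K'-\I\varepsilon).
\end{gather*}
At the upper end $1-s^2\sim\pi\varepsilon/\K$. Substitution gives (\ref{RD}).

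{\em The inequality in part 4.} Suppose it fails at some $u\in(0,\K]$. Then $\mathsf c>t$ and $N>\frac{1+t}{1-t}$. We have $N\le(2\K/\pi)^2\le1/k'$ and $t\ge k/2$. If $k^2\le0.85$, then $k(2+k)^2\le8$, which is equivalent to $1/k'\le\frac{2+k}{2-k}$. This is a contradiction.

If $k^2>0.85$, then $\EE<1.15$ and $\K>2.3$. So $2\EE/\pi<\frac34$ and $e_0\triangleq\EE/\K<\frac12$. Since $1-t\le e_0$, (\ref{top}) gives $\sn u<(2\K/\pi)(1-t)<\frac34$. From $\dn\ge\cn$ we get $Z\ge\sn u-e_0u$, hence $1-\mathsf c\le e_0u\sn u$. Using $u\le\operatorname{artanh}\sn u$, we arrive at
\[
\tfrac32<2-e_0<e_0N\le2\Big(\frac{2\EE}\pi\Big)^2\frac u{\sn u}\le\tfrac34\ln7<\tfrac32,
\]
again a contradiction. The case $u=0$ follows by continuity. $\Box$

\section*{Appendix B}
\subsection*{Proof of Lemma~\ref{Lcont}:}

The map $v\mapsto\pi-\bar v$ preserves $\re U$ and sends $\tau$ to $-\bar\tau$. As $\re\tau\ge0$ in ${\cal R}$, this gives the reflection inequality. In the second family it is strict at $x=0$. So it suffices to construct the curves in ${\cal R}$. Write $\theta=\theta_0(y)$.

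{\em First family.} Let $\rho=\tau(\I y)$. The function $\ln|\tau|$ is even in $x$ and has a negative vertical derivative throughout ${\cal S}$. Let $\Upsilon(x,y)\in[0,\beta]$ be the height at which $|\tau|$ is closest to $\rho$. It has the stated regularity, and $\Upsilon(x,\beta)=\beta$. Consider a point of $\Gamma_y$ with $x>0$.

If it lies on the lower boundary, then $|\tau|\le\rho$ and $\re U>0\ge U(\I y)$, as required.

If it lies on the upper boundary, then $|\tau|\ge\rho\ge\theta/(1+\theta)$. By (\ref{up}),
\[
\re h^{(1)}_\theta=\theta\ln|\tau|+\ln(1-|\tau|)+R_D(t)\le\theta\ln\rho+\ln(1-\rho)+R_D(t)\le H^{(1)}(\theta).
\]
The last inequality follows by integrating $dU=\kappa\,d\ln\tau$ along the imaginary axis, where $\kappa\le\kappa_0\le\tau/(1-\tau)$. It is strict for $y<\beta$. For $y=\beta$ the preceding inequality is strict.

The rest of the curve consists of arcs with $|\tau|=\rho$. Along them $\arg\tau$ increases with $x$, so $d\re h^{(1)}_\theta=\im\kappa\,d\arg\tau<0$. Each arc starts at $\I y$ or on one of the two boundaries, and the inequality follows.

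{\em Second family.} Take $\Upsilon=y$. We check the sign of the harmonic function $\partial_x\re h^{(2)}_\theta$ on the boundary of ${\cal R}$. It is zero on the left side, and nonpositive on the right side by the reflection inequality. On the lower side,
\[
e^{-4\re h^{(2)}_\theta}=(1+s^2-2s\theta)^2+4\omega^2(1-s^2)^2(\theta-s)^2 .
\]
This strictly increases with $x$, since $s\in[0,\theta]$ decreases and $\omega$ increases. On the upper side, $e^{-4\re h^{(2)}_\theta}$ is a constant multiple of
\[
\big((N+1)\mathsf c-(N-1)\theta\big)^2+4N(1-\mathsf c^2),\qquad\mathsf c=\cos\phi .
\]
The derivative of this expression in $N$ is $2(N-1)(\mathsf c-\theta)^2+4(1-\mathsf c\theta)$, which is positive for $x>0$. Its derivative in $\mathsf c$ is $2(N-1)\big((N-1)\mathsf c-(N+1)\theta\big)$, which is nonpositive by part 4 of Lemma~\ref{Lprop}. Since $N$ increases and $\mathsf c$ decreases, the expression strictly increases with $x$. By the maximum principle, $\re h^{(2)}_\theta$ strictly decreases along every horizontal segment of ${\cal R}$. $\Box$

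\end{document}
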